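# The limits of mean convergence in fixed design regression with NQD errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $g(x)$ in the fixed design model $Y_{nk}=g(x_{nk})+\varepsilon_{nk}$. The errors are centred, pairwise NQD and stochastically dominated by an integrable variable $X$. Under the usual conditions on the design weights, convergence in $p$-th mean, uniformly over the error law and over constants added to $g$, is attainable if and only if $E\min(X,X')^p<\infty$, where $X'$ is an independent copy of $X$. A median of five linear smoothers attains it. When the condition fails, every estimator has infinite maximal risk at every sample size. In particular, a bound on the $r$-th moments, $r>1$, allows exactly the orders $p<2r$. For $X\ge1$ we also find the minimax $p$-th moment risk, up to constants depending only on $p$ and $EX$. This holds for every $p>0$, every design of at least five points and every modulus of continuity at $x$ bounded by one.

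## 1 Introduction

A consistency theorem in regression turns an assumption on the errors into a mode of convergence of an estimator. One would like to know how much of its conclusion is dictated by the errors and how much by the choice of estimator. We consider this question in the fixed design model
$$
Y_{nk}=g(x_{nk})+\varepsilon_{nk},\qquad 1\le k\le n, \tag{1.1}
$$
where the estimator usually studied is the linear smoother $g_n(x)=\sum_k w_{nk}(x)Y_{nk}$.

Consistency of $g_n$ was studied by Georgiev [2] for independent errors, by Liang and Jing [3] for negatively associated errors, and by Shen [4] for widely dependent errors. Shi, Chen and Zhou [1] worked under the following condition of Lehmann [5], which restricts only the bivariate distributions.

**Definition 1.1.** Random variables $\varepsilon_1,\dots,\varepsilon_n$ are *pairwise NQD* (negatively quadrant dependent) if
$$
P(\varepsilon_k\le s,\ \varepsilon_l\le t)\le P(\varepsilon_k\le s)P(\varepsilon_l\le t)\qquad\text{for all }k\ne l\text{ and } s,t\in\mathbb R .
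$$

Theorem 3.1 of [1] gives convergence of $g_n(x)$ in $p$-th mean for $0<p\le2$ when the errors have bounded variances. Theorem 3.3 of [1] gives convergence in probability when they are dominated by an integrable variable. Moment inequalities of von Bahr–Esseen type [6, 7] cover the orders between one and two. All these results concern linear statistics, which cannot in general have more moments than the errors.

Two related extremal problems have been solved for pairwise independent bits. Pass and Spektor [8] found the largest higher moments of their sum. Benjamini, Gurel-Gurevich and Peled [9, Proposition 25] gave the largest probability that all the bits equal one. Lower bounds over all estimators are classical for independent data [10, 11, 12]. We know of no published lower bound of that kind which detects the effect of pairwise NQD errors on the order of mean convergence.

In this article we determine how far that order can be raised. As with a linear smoother whose weights sum to one, we ask for convergence that is uniform over constants added to $g$. Under the hypotheses of [1, Theorem 3.3], a median of five linear smoothers converges in mean square. Under those of [1, Theorem 3.1], it converges in $p$-th mean for every $p<4$. Neither range can be enlarged by any estimator. With independent errors there is no such ceiling. We then find the exact order of the minimax risk, with or without a known bound on $|g(x)|$.

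Several of our tools are borrowed. The median of block averages goes back to Nemirovsky and Yudin [13]. Squared tails appear in Mori's strong law for independent sums with the largest term removed [14]. Truncation at data-dependent levels is used in [15], and intersections of confidence intervals in [12, 16]. Our lower bounds use Joffe's finite field construction [17] and the sine transformation familiar from Krivine [18], and they follow the logic of constrained risk inequalities [19]. The main new step is to construct a single pairwise independent error law that imitates a signal at many heights and widths at once.

Section 2 contains the lemmas and the basic assumptions. The results are stated in Section 3 and proved in Section 4.

## 2 Some lemmas and basic assumptions

### 2.1 Some lemmas

Let $X\ge0$ be a random variable with $\mu=EX<\infty$. Put
$$
H(t)=P(X>t),\qquad \Gamma(u)=E(X-u)_+=\int_u^\infty H(t)\,dt,\qquad \psi_n(q)=q\min(q,1/n).
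$$
Let $\mathcal E_n(X)$ be the set of laws of centred, pairwise NQD vectors $(\varepsilon_1,\dots,\varepsilon_n)$ such that $P(|\varepsilon_k|>t)\le H(t)$ for all $k$ and all $t\ge0$. We write $[y]_a^b$ for the point of $[a,b]$ nearest to $y$.

**Lemma 2.1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be pairwise NQD.*

*(1) If $f\ge0$ is monotone and $k\ne l$, then $Ef(\varepsilon_k)f(\varepsilon_l)\le Ef(\varepsilon_k)\,Ef(\varepsilon_l)$.*

*(2) If $h$ is bounded and monotone and the $w_k$ are real, then $\operatorname{Var}\sum_k w_kh(\varepsilon_k)\le2\sum_k w_k^2Eh(\varepsilon_k)^2$. The factor $2$ can be omitted when all $w_k\ge0$.*

*Proof.* Part (1), and part (2) for nonnegative weights, follow from the covariance inequality in [5]. For general weights, treat the positive and the negative ones separately. ∎

**Lemma 2.2.** *Let the law of $\varepsilon$ belong to $\mathcal E_n(X)$. Let $S_1,\dots,S_5$ be disjoint sets of indices, and let $\sum_k|w_k|\le W$. Denote by $\Lambda$ the median of the five sums $\Lambda_i=\sum_{k\in S_i}w_k\varepsilon_k$. Then for every $u>0$,*
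$$
(E\Lambda^2)^{1/2}\le 3W\,\Gamma(u)+\Big(2\sum_kw_k^2\,E\min(X,u)^2\Big)^{1/2}, \tag{2.1}
$$
$$
P(|\Lambda|>3Wu)\le 2\,\Gamma(u)^2/u^2. \tag{2.2}
$$

*Proof.* Put
$$
G_i=\sum_{k\in S_i}w_k[\varepsilon_k]_{-u}^u,\qquad y_k^\pm=|w_k|(\pm\varepsilon_k-u)_+,\qquad Z_\pm=\sum_ky_k^\pm-\max_ky_k^\pm .
$$
Any nonnegative numbers satisfy $(\sum_k y_k-\max_k y_k)^2\le\sum_{k\ne l}y_ky_l$. Hence Lemma 2.1(1) gives
$$
EZ_\pm^2\le W^2\Gamma(u)^2 .
$$

Fix an index maximizing $y_k^+$ and an index maximizing $y_k^-$. At least three of the sets $S_i$ contain neither index, and for these $|\Lambda_i|\le|G_i|+Z_++Z_-$. An interval containing three of five numbers contains their median. Therefore
$$
|\Lambda|\le\max_i|G_i|+Z_++Z_- .
$$
Since $|G_i|\le Wu$, Markov's inequality gives (2.2).

The errors are centred, so $|EG_i|\le W\Gamma(u)$. Thus $\max_i|G_i|\le W\Gamma(u)+(\sum_i(G_i-EG_i)^2)^{1/2}$, and Lemma 2.1(2) gives (2.1). ∎

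**Lemma 2.3.** *Let $0<q\le1/2$ and $n\ge1$.*

*(1) There are pairwise independent, identically distributed $\zeta_1,\dots,\zeta_n\in\{-1,0,1\}$ such that*
$$
P(\zeta_k=1)=P(\zeta_k=-1)\le q,\qquad P(\zeta_1=\dots=\zeta_n=1)\ge\psi_n(q)/16 .
$$

*(2) There are pairwise independent Bernoulli$(q)$ variables $\eta_1,\dots,\eta_n$ such that, surely, $\eta_1+\dots+\eta_k\le6\max(1,qk)$ for all $k$.*

*Proof.* (1) Take a finite field with $f$ elements, where $4n\le f<8n$.

Suppose first that $q\ge1/f$. Let $\phi$ be a function on the field that equals $1$ at $\lfloor qf\rfloor$ elements, $-1$ at as many others, and $0$ elsewhere. Put $\zeta_k=\phi(a+bz_k)$, where the $z_k$ are distinct elements and $a,b$ are independent and uniform. These variables are pairwise independent. They all equal $1$ on the event $\{b=0,\ \phi(a)=1\}$, which has probability at least $q/(2f)\ge q/(16n)$.

Suppose now that $q<1/f$. Let $\chi\in\{0,1\}^n$ be the all-ones vector with probability $q^2$, each unit vector with probability $q(1-q)$, and zero otherwise. Its coordinates are pairwise independent Bernoulli$(q)$ variables, and $P(\chi=0)\ge1-nq\ge3/4$. Take $\zeta=\chi-\chi'$, with $\chi'$ an independent copy of $\chi$. Then all $\zeta_k$ equal $1$ with probability at least $3q^2/4$.

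(2) Divide the positive integers into consecutive blocks of length $b=\lfloor1/q\rfloor\ge1/(2q)$. Independently in each block, select a subset. Each pair is selected with probability $q^2$, each singleton with probability $q-(b-1)q^2$, and the empty set with the remaining probability $1-bq+\binom b2q^2\ge0$.

The indicators $\eta_k$ of the selected indices are pairwise independent Bernoulli$(q)$ variables. Moreover, $\eta_1+\dots+\eta_k\le2\lceil k/b\rceil\le2+4qk$. ∎

**Lemma 2.4.** *Let $(c_{\ell\ell'})_{\ell,\ell'\le m}$ be symmetric, with $0\le c_{\ell\ell'}\le1/(13\max(\ell,\ell'))$ for $\ell\ne\ell'$. Then there are centred random signs $\sigma_1,\dots,\sigma_m$ with $E\sigma_\ell\sigma_{\ell'}=-2c_{\ell\ell'}$ for $\ell\ne\ell'$.*

*Proof.* We have $\sum_{\ell'}(\ell')^{-1/2}/\max(\ell,\ell')\le4\ell^{-1/2}$. By Schur's test, the matrix with zero diagonal and off-diagonal entries $\sin(\pi c_{\ell\ell'})$ has norm at most $4\pi/13<1$.

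Hence there is a centred Gaussian vector with unit variances and correlations $-\sin(\pi c_{\ell\ell'})$. The signs of two centred Gaussian variables with correlation $\varrho$ have correlation $(2/\pi)\arcsin\varrho$. So the signs of this vector have the required property. ∎

### 2.2 Basic assumptions

The observations follow (1.1). The design points and the point $x$ lie in a compact set $A\subset\mathbb R^d$, and $g$ is bounded on $A$. We omit the subscript $n$ when no confusion can arise.

The law $P$ of the errors is unknown and belongs to $\mathcal E_n(X)$. This is the error assumption of [1, Theorem 3.3]. Every such vector is the initial segment of an infinite sequence with the same properties. Suprema over $P$ are taken separately for each $n$.

An estimator is any measurable function of the observations, and $E_{g,P}$ denotes expectation in (1.1). The variable $X'$ is an independent copy of $X$, so that
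$$
E\min(X,X')^p=p\int_0^\infty t^{p-1}H(t)^2\,dt .
$$

## 3 Main results

We use the conditions of [1] on the weights $w_k=w_{nk}(x)$.

- $(B_1)$ $\sum_kw_k\to1$.
- $(B_2)$ $\sum_k|w_k|\le M$ for all $n$.
- $(B_3)$ $\sum_kw_k^2\to0$.
- $(B_4)$ $\sum_k|w_k|\,I(\|x_k-x\|>a)\to0$ for every $a>0$.

Under $(B_2)$, condition $(B_3)$ is equivalent to $\max_k|w_k|\to0$.

For large $n$, cut $\{1,\dots,n\}$ into consecutive sets $S_1,\dots,S_5$. The $i$-th cut is made after the first index at which the partial sum of the weights reaches $\frac i5\sum_kw_k$. Each sum $\sum_{k\in S_i}w_k$ then differs from $\frac15\sum_kw_k$ by at most $\max_k|w_k|$, so it tends to $1/5$. Define
$$
\tilde g_n(x)=\operatorname*{median}_{1\le i\le5}\ \frac{\sum_{k\in S_i}w_kY_k}{\sum_{k\in S_i}w_k}.
$$
This estimator depends neither on $p$ nor on $X$.

**Theorem 3.1.** (Criterion for mean convergence) *Let $EX<\infty$ and $p>0$.*

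*(1) Suppose that $E\min(X,X')^p<\infty$, which always holds for $p\le2$. Under $(B_1)$–$(B_4)$, for every bounded $g$ that is continuous at $x$,*
$$
\sup_{c\in\mathbb R}\ \sup_{P\in\mathcal E_n(X)}E_{g+c,P}\,|\tilde g_n(x)-g(x)-c|^p\to0 .
$$

*(2) Suppose that $E\min(X,X')^p=\infty$. Then for every $n$, every design and every estimator $T$,*
$$
\sup_{c\in\mathbb R}\ \sup_{P\in\mathcal E_n(X)}E_{c,P}|T-c|^p=\infty .
$$
*This remains true if the errors are required to be symmetric, identically distributed and pairwise independent.*

**Corollary 3.1.** *Let $r>1$, and consider all centred pairwise NQD errors with $\max_kE|\varepsilon_k|^r\le1$.*

*If $0<p<2r$, the conclusion of Theorem 3.1(1) holds uniformly over these errors, under the same conditions on $g$ and the weights.*

*If $p\ge2r$ and $n\ge2$, every estimator has maximal $p$-th moment risk at least $c_{p,r}>0$ over constant regression functions and these errors.*

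**Remark 3.1.** Three comparisons help to place these statements.

(a) If $EX^p=\infty$, every nonzero linear smoother has infinite $p$-th moment under independent symmetric errors with $|\varepsilon_k|$ distributed as $X$. So the gain in Theorem 3.1(1) requires a nonlinear estimator.

(b) For independent errors, $EX<\infty$ suffices for every $p$. Cut the weights into $2q-1$ groups, with $q>p$. By truncation, the noise in each normalized group has first absolute moment at most some $\delta_n\to0$. The median of these noises exceeds $u$ in absolute value with probability at most $\binom{2q-1}{q}(\delta_n/u)^q$. Thus the ceiling in Theorem 3.1(2) is caused by the dependence.

(c) The supremum over $c$ is redundant for translation equivariant estimators, but it matters in general. If a bound $K$ on $|g(x)|$ is known, then $[\tilde g_n(x)]_{-K}^K$ converges in $p$-th mean for every $p$. The next theorem shows how the risk depends on $K$.

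Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing with $\omega(0)=0$, and let $1\le K\le\infty$. Define
$$
\mathcal G=\{g:\ |g(x)|\le K,\ \ |g(u)-g(x)|\le\omega(\|u-x\|)\text{ for all }u\in A\},
$$
$$
R_n(p)=\inf_T\ \sup_{g\in\mathcal G}\ \sup_{P\in\mathcal E_n(X)}E_{g,P}|T-g(x)|^p .
$$
The design and the modulus enter the answer through
$$
N(t)=\max\big(1,\ \#\{k:\omega(\|x_k-x\|)\le t\}\big).
$$
The dominating variable enters through $H$ and through
$$
\tau(t)=\min\{u\ge1:\Gamma(u)\le t\},\qquad V(t)=E\min(X,\tau(t))^2 .
$$
Thus $V(t)$ is the second moment left after a truncation whose bias is at most $t$. Finally, put
$$
\Pi(t)=\begin{cases}\min\Big(1,\dfrac{V(t)}{t^2N(t)}\Big),&0<t<1,\\[2mm] H(t)\min\big(H(t),1/n\big),&t\ge1,\end{cases}
\qquad\quad \rho=\sup\{t\in(0,1):\Pi(t)=1\}.
$$

**Theorem 3.2.** (Minimax risk) *Let $X\ge1$, $EX<\infty$ and $n\ge5$. For every design, and for all $\omega$ and $K$ as above,*
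$$
R_n(p)\asymp\rho^{\,p}\qquad(0<p\le2), \tag{3.1}
$$
$$
R_n(p)\asymp\int_0^Kt^{p-1}\Pi(t)\,dt\qquad(p>2). \tag{3.2}
$$
*The implied constants depend only on $p$ and $EX$, and the two sides of (3.2) may both be infinite. The lower bound in (3.1) holds with independent errors, and that in (3.2) with pairwise independent errors. One estimator, depending on $\omega$, $K$ and the law of $X$, attains (3.2) for all $p>2$.*

So pairwise NQD errors cost only a constant factor, relative to independent errors, for all orders $p\le2$. For higher orders, the risk is governed by errors of size $t$ that occur with probability about $\Pi(t)$.

**Corollary 3.2.** *Let the design be the regular grid of $n$ points in $[0,1]^d$. Let $\omega(s)=\min(s^\beta,1)$ with $0<\beta\le1$, let $K=\infty$, and let $H(t)=\min(1,t^{-r})$ with $r>1$. Put*
$$
\kappa=\frac d\beta+\max\Big(2,\frac r{r-1}\Big).
$$
*Then $R_n(p)=\infty$ for $p\ge2r$. For $0<p<2r$, with constants depending on $p,r,\beta,d$,*
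$$
R_n(p)\asymp\begin{cases}n^{-p/\kappa}+n^{-1}\big(1+I(p\in\{\kappa,r\})\log n\big)+n^{p/r-2},&r\ne2,\\[1mm] (n^{-1}\log n)^{p/\kappa}+n^{p/2-2},&r=2.\end{cases}
$$

**Example 3.1.** Take $d=\beta=1$ and $r=4$. The minimax risk has the following orders.

| $p<3$ | $p=3$ | $3<p<4$ | $p=4$ | $4<p<8$ | $p\ge8$ |
|---|---|---|---|---|---|
| $n^{-p/3}$ | $n^{-1}\log n$ | $n^{-1}$ | $n^{-1}\log n$ | $n^{p/4-2}$ | $\infty$ |

The classical Lipschitz rate therefore survives exactly for $p<3$.

**Remark 3.2.** The lower bounds use only constant functions and multiples of the cones
$$
g_t(u)=\big(t-\omega(\|u-x\|)\big)_+,\qquad0<t<1 .
$$
Hence Corollary 3.2 also holds for the class of functions that satisfy $|g(u)-g(v)|\le\omega(\|u-v\|)$ for all $u,v$.

## 4 Proofs for main results

*Proof of Theorem 3.1.* (1) For large $n$, all five denominators in $\tilde g_n(x)$ are at least $1/6$. The median changes by at most $\delta$ when each of its arguments does. Hence, for every $c$,
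$$
|\tilde g_n(x)-g(x)-c|\le6\sum_k|w_k|\,|g(x_k)-g(x)|+|\Lambda| ,
$$
where $\Lambda$ is the median of Lemma 2.2 for the normalized weights, with $W=6M$.

The first term tends to zero by $(B_2)$, $(B_4)$ and the continuity of $g$ at $x$. In (2.1), let $n\to\infty$ and then $u\to\infty$. This gives $\sup_PE\Lambda^2\to0$, which settles $p\le2$.

For $p>2$ and $U>0$, inequality (2.2) gives
$$
E|\Lambda|^p\le U^{p-2}E\Lambda^2+2p(3W)^p\int_{U/(3W)}^\infty u^{p-3}\Gamma(u)^2\,du .
$$
By Hardy's inequality,
$$
\int_0^\infty u^{p-3}\Gamma(u)^2\,du\le\Big(\frac2{p-2}\Big)^2\int_0^\infty u^{p-1}H(u)^2\,du<\infty .
$$
Letting $n\to\infty$ and then $U\to\infty$ proves (1).

(2) We prove a quantitative statement. Let $p>0$ and $1\le K\le\infty$. Suppose that $T$ has risk less than $R<\infty$ for all constant functions $g$ with $|g|\le K$, and for all symmetric, identically distributed, pairwise independent errors in $\mathcal E_n(X)$. We claim that
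$$
\int_1^Kt^{p-1}\psi_n(H(t))\,dt\le C_pR. \tag{4.1}
$$
Since $\psi_n(q)\ge q^2/n$ on $[0,1]$, the case $K=\infty$ implies (2).

For integers $i\ge0$ with $2^i\le K$, put $\alpha_i=P(2^i\le\min(X,K)<2^{i+1})$. Take independent vectors $\zeta^{(i)}$ from Lemma 2.3(1) with $q=\alpha_i/2$, and take $\zeta^{(i)}=0$ if $\alpha_i=0$. Define
$$
\varepsilon_k=\sum_i2^{i-1}\zeta_k^{(i)} .
$$
Almost surely only finitely many terms are nonzero. If the last nonzero term has index $i$, then $|\varepsilon_k|<2^i$. Hence
$$
P(|\varepsilon_k|>u)\le\sum_{i:\,2^i>u}\alpha_i\le H(u).
$$
These errors are symmetric, identically distributed and pairwise independent, and their law $P_0$ belongs to $\mathcal E_n(X)$. The same is true of the law $P_i$ obtained by deleting the $i$-th summand.

Take $g=0$ and the error law $P_0$. Conditionally on $\zeta^{(i)}=(1,\dots,1)$, the observations have exactly the law that corresponds to $g\equiv2^{i-1}$ and the error law $P_i$. If $2^{(i-2)p}\ge2R$, Markov's inequality shows that $|T|\ge2^{i-2}$ with probability at least $1/2$ under the latter law. For these $i$, therefore,
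$$
P_0(|T|\ge2^{i-2})\ge\psi_n(\alpha_i/2)/32\ge\psi_n(\alpha_i)/128 .
$$
Multiply by $2^{ip}$ and sum, using $\sum_i2^{ip}I(|T|\ge2^{i-2})\le C_p|T|^p$. For the remaining indices, the sum of the numbers $2^{ip}$ is itself at most $C_pR$. We obtain
$$
\sum_i2^{ip}\psi_n(\alpha_i)\le C_pR. \tag{4.2}
$$

The function $\psi_n(q)^{1/2}=\min(q,\sqrt{q/n})$ is increasing and concave, hence subadditive. For $1\le2^j<K$ we have $H(2^j)\le\sum_{i\ge j}\alpha_i$, and so
$$
2^{jp/2}\psi_n(H(2^j))^{1/2}\le\sum_{i\ge j}2^{-(i-j)p/2}\cdot2^{ip/2}\psi_n(\alpha_i)^{1/2}.
$$
Young's convolution inequality in $\ell^2$ and (4.2) give $\sum_{1\le2^j<K}2^{jp}\psi_n(H(2^j))\le C_pR$. This implies (4.1). ∎

*Proof of Corollary 3.1.* By Markov's inequality, the errors belong to $\mathcal E_n(X)$ with $H(t)=\min(1,t^{-r})$. For this $X$ we have $E\min(X,X')^p<\infty$ when $p<2r$, so Theorem 3.1(1) applies.

For $p\ge2r$, let $X$ equal $n^{1/r}$ with probability $1/n$ and $1$ otherwise. Then $EX^r\le2$. With $K=\infty$, the integral in (4.1) equals $(n^{p/r}-1)/(pn^2)\ge3/(4p)$. Rescaling the model by $2^{-1/r}$ completes the proof. ∎

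*Proof of Theorem 3.2.* The constants $C$, and those implicit in $\lesssim$, depend only on $p$ and $\mu$. Number the design points by increasing distance from $x$. Write
$$
\theta=g(x),\qquad t_j=2^{-j},\qquad N_j=N(t_j).
$$
On $(0,1)$ the functions $V$ and $\Pi$ are nonincreasing, with $V\ge1$ and $\Pi\ge1/n$. Also $\Pi(t)=1$ for $t\le n^{-1/2}$. Monotonicity gives
$$
\int_0^1t^{p-1}\Pi(t)\,dt\asymp\sum_{j\ge1}t_j^p\,\Pi(t_j). \tag{4.3}
$$
The cones $g_t$ of Remark 3.2 belong to $\mathcal G$, as do their multiples by factors in $[-1,1]$. They satisfy $g_t(x)=t$, $0\le g_t\le t$, and $g_t(x_k)=0$ for $k>N(t)$.

**Step 1: the upper bound for $p\le2$.** By Jensen's inequality it suffices to treat $p=2$.

Suppose that $\rho<1/4$, and put $t=2\rho$ and $m=N(t)$. Then $m>V(t)/t^2>4$. Among the first $m$ observations form five disjoint groups of size $\lfloor m/5\rfloor$, and take the median of their averages. Each average has bias at most $t$. Apply (2.1) with $W=5$, $\sum_k w_k^2\le45/m$ and $u=\tau(t)$. The mean squared error is at most $C(t^2+V(t)/m)\lesssim\rho^2$.

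If $\rho\ge1/4$, take $m=n$ and $u=1$ instead. The mean squared error is then at most $C\lesssim\rho^2$.

**Step 2: the lower bound for $p\le2$.** Fix $0<t<\rho$, so that $t^2N(t)\le V(t)$. With $\tau=\tau(t)$, put
$$
v(y)=\frac{t\min(y,\tau)}{E[X\min(X,\tau)]}.
$$
The denominator equals $V(t)+\tau\Gamma(\tau)$. If $\tau>1$, then $\Gamma(\tau)=t$. If $\tau=1$, the denominator is $\mu\ge1$. In both cases
$$
0\le v\le1,\qquad E[Xv(X)]=t,\qquad Ev(X)^2\le t^2/V(t)\le1/N(t).
$$

Let $Y_k=\sigma_kX_k/2$, where the $X_k$ are independent copies of $X$ and the signs $\sigma_k$ are conditionally independent given these copies. Under $P_0$ the signs are fair. Under $P_1$ their conditional means are $v(X_k)g_t(x_k)/t$.

These are instances of (1.1) with $g=0$ and $g=g_t/2$ respectively. In both, the errors are independent, centred and bounded in absolute value by $X_k/2+1/2\le X_k$. For the laws of $(X_k,\sigma_k)_{k\le n}$ we have
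$$
E_0(dP_1/dP_0)^2\le(1+1/N(t))^{N(t)}\le e .
$$
If $P_1(|T|\ge t/4)<1/2$, the risk under $P_1$ is at least $(t/4)^p/2$. Otherwise the Cauchy–Schwarz inequality gives $P_0(|T|\ge t/4)\ge1/(4e)$. In either case the maximal risk is at least $(t/4)^p/(4e)$. Letting $t\uparrow\rho$ completes the proof of (3.1).

**Step 3: the upper bound for $p>2$.** We begin with a pilot estimator. Let $T_0$ be the $\lceil n/2\rceil$-th smallest observation, projected onto $[-K,K]$.

Let $u\ge4\mu$, so that $H(u)\le1/4$. If $|T_0-\theta|>u+1$, then at least $n/2$ errors exceed $u$, or at least $n/2$ errors lie below $-u$. Let $\nu$ be either of these two counts. By Lemma 2.1,
$$
E\nu\le n/4,\qquad\operatorname{Var}\nu\le nH(u),\qquad E\nu(\nu-1)\le n^2H(u)^2 .
$$
Hence $P(\nu\ge n/2)\le\min(16H(u)/n,\ 8H(u)^2)$, and
$$
P(|T_0-\theta|>u+1)\le32\,\psi_n(H(u)),\qquad u\ge4\mu. \tag{4.4}
$$
Put $D=4\mu+1$ and $G=\{|T_0-\theta|\le D\}$. Then $P(G^c)\le8/n$.

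Let $J$ be the least $j\ge1$ with $\Pi(t_j)=1$. For $1\le j<J$ we have $N_j>1$, so $|g(x_k)-\theta|\le t_j$ for all $k\le N_j$. For these $j$, set $\tau_j=\tau(t_j)$ and
$$
T_j=\frac1{N_j}\sum_{k\le N_j}[Y_k]_{T_0-\tau_j-D}^{\,T_0+\tau_j+D}.
$$
The map $[y]_a^b$ is nondecreasing in each of $y,a,b$ and is $1$-Lipschitz in $y$. Thus on $G$,
$$
T_j-\theta\le t_j+\frac1{N_j}\sum_{k\le N_j}h(\varepsilon_k),\qquad\text{where } h(y)=[y]_{-\tau_j}^{\,\tau_j+2D}.
$$
Here $Eh(\varepsilon_k)\le\Gamma(\tau_j)\le t_j$. Since $\tau_j\ge1$, we also have $Eh(\varepsilon_k)^2\le(1+2D)^2V(t_j)$. Apply Lemma 2.1(2) and Chebyshev's inequality, and argue symmetrically for $\theta-T_j$. This yields
$$
P\big(G\cap\{|T_j-\theta|>3t_j\}\big)\le C\,\Pi(t_j). \tag{4.5}
$$

Put $I_0=[T_0-D,T_0+D]$ and $I_j=[T_j-3t_j,T_j+3t_j]$ for $1\le j<J$. Our estimator $T$ is the midpoint of the last nonempty set among the intersections $I_0\cap\dots\cap I_j$, $0\le j<J$. It does not depend on $p$.

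On $G$, let $j\ge1$ be the first index with $\theta\notin I_j$, or let $j=J$ if there is none. Both $T$ and $\theta$ lie in $I_{j-1}$, so $|T-\theta|\le4Dt_j$. By (4.5) and (4.3),
$$
E[|T-\theta|^p;G]\lesssim t_J^p+\sum_{1\le j<J}t_j^p\,\Pi(t_j)\lesssim\int_0^1t^{p-1}\Pi(t)\,dt .
$$
On $G^c$ we have $|T-\theta|\le2|T_0-\theta|$, and always $|T_0-\theta|\le2K$. Integrate (4.4), using $H(u-1)\le H(u/2)$ for $u\ge D$. We obtain
$$
E[|T-\theta|^p;G^c]\lesssim\frac1n+\int_1^Kt^{p-1}\Pi(t)\,dt .
$$
Since $\Pi\ge1/n$ on $(0,1)$, the upper bound in (3.2) follows.

**Step 4: the lower bound for $p>2$.** Suppose that $T$ has risk less than $R<\infty$ for all $g\in\mathcal G$ and all pairwise independent errors in $\mathcal E_n(X)$. The part of the integral in (3.2) over $[1,K]$ is at most $CR$ by (4.1). In view of (4.3), it remains to show that
$$
\sum_{j\ge1}t_j^p\,\Pi(t_j)\lesssim R. \tag{4.6}
$$
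Put $\delta=1/80$, and now let $J$ be the number of $j\ge1$ with $t_j^p>4\cdot16^pR/\delta$. The terms with $j>J$ contribute at most $CR$ to (4.6). We may therefore assume that $J\ge1$.

*(a) Dividing the tail of $X$.* Let $Q\ge1$ be the nonincreasing function on $(0,1)$ that has the law of $X$ under Lebesgue measure. For $i\ge1$, define $s_i$ by $\int_0^{s_i}Q=t_i$, and put
$$
D_i=(s_{i+1},s_i],\qquad q_i=s_i-s_{i+1}.
$$
Then $\int_{D_i}Q=t_i/2$, $\sum_iq_i\le1/2$ and $Q(s_i)\le t_i/(2q_i)$.

Since $\Gamma(Q(s_j))\le t_j$, we have $\tau(t_j)\le Q(s_j)$. Split the integral of $\min(Q,Q(s_j))^2$ over $(0,s_j]$, the sets $D_i$ with $i<j$, and $(s_1,1)$. This gives
$$
V(t_j)\le Q(s_j)t_j+\sum_{1\le i<j}Q(s_{i+1})t_{i+1}+\mu Q(s_1)\le2\mu\sum_{i=1}^j\frac{t_i^2}{q_i}. \tag{4.7}
$$

*(b) Magnitudes of the errors.* For $1\le i\le J$, take independent vectors $(\eta_{ik})_{k\le n}$ from Lemma 2.3(2) with $q=q_i$. Give the index $k$ the label $L_k=\max\{i:\eta_{ik}=1\}$, and put $L_k=0$ if there is no such $i$. Then $q_i/2\le P(L_k=i)\le q_i$ for $1\le i\le J$.

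Given the labels, draw the magnitudes $\xi_k$ independently. If $L_k=0$, put $\xi_k=0$. Otherwise put $\xi_k=Q(U_k)/2$, with $U_k$ uniform on $D_{L_k}$. The pairs $(L_k,\xi_k)$ are pairwise independent and identically distributed. They satisfy
$$
P(2\xi_k>u)\le H(u),\qquad m_i:=E[\xi_kI(L_k=i)]\ge t_i/8 .
$$
In every model below, the observations are $Y_k=\sigma_k\xi_k$ with signs $\sigma_k$.

*(c) Models with a signal.* Let $1\le i\le j\le J$. Under $P_{ij}^\pm$, the signs are conditionally independent given $(L,\xi)$, with means
$$
\pm\frac{g_{t_j}(x_k)}{8m_i}\,I(L_k=i).
$$
These means have absolute value at most $t_j/t_i\le1$.

Under $P_{ij}^+$ the observations are pairwise independent, with $EY_k=g_{t_j}(x_k)/8$. The centred observations are bounded in absolute value by $\xi_k+1/16$. For $u\ge1$ we have $P(\xi_k+1/16>u)\le P(2\xi_k>u)\le H(u)$, while $H(u)=1$ for $u<1$.

Thus $P_{ij}^+$ is an instance of (1.1) with $g=g_{t_j}/8$ and pairwise independent errors in $\mathcal E_n(X)$. By Markov's inequality and the choice of $J$,
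$$
P_{ij}^+(|T|\ge t_j/16)\ge1/2. \tag{4.8}
$$

*(d) One error law containing all these models.* Put $\Delta_{ii}=1/N_i$, and $\Delta_{ij}=1/N_j-1/N_{j-1}\ge0$ for $j>i$. Define
$$
a_{ij}=\lambda\,\delta\,\frac{t_i^2}{q_it_j^2}\,\Delta_{ij},\qquad1\le i\le j\le J,
$$
where $\lambda$ is the largest number in $(0,1]$ for which $\sum_{i,j}a_{ij}\le\delta$.

We shall use each of the sign rules $P_{ij}^+$ and $P_{ij}^-$ with probability $a_{ij}/2$. Given $(L,\xi)$, their contributions to $E\sigma_k$ cancel. For $k<l$, let $C_{kl}$ be their total contribution to the conditional expectation of $\sigma_k\sigma_l$. It vanishes unless $L_k=L_l=i$ for some $i\ge1$. In that case
$$
0\le C_{kl}\le\sum_{i\le j\le J:\ N_j\ge l}a_{ij}\frac{t_j^2}{t_i^2}\le\min\Big(\delta,\frac\delta{q_il}\Big).
$$
The bound $\delta$ follows from $t_j\le t_i$. The other bound follows by telescoping the $\Delta_{ij}$, because $N_j$ is nonincreasing in $j$.

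Suppose that $l$ is the $\ell$-th index with label $i$. By Lemma 2.3(2), $\ell\le6\max(1,q_il)$. Hence
$$
C_{kl}\le6\delta/\ell\le1/(13\ell).
$$
So, for every realization of the labels, Lemma 2.4 applies to the indices with any given label $i\ge1$. Apply it independently for each such label, and give independent fair signs to the indices with label $0$. We obtain a *correcting rule*, under which the signs are conditionally centred and have conditional correlations $-2C_{kl}$.

Now define $P_0$ by choosing a sign rule independently of $(L,\xi)$:

- each rule $P_{ij}^\pm$ with probability $a_{ij}/2$;
- the correcting rule with probability $1/2$;
- independent fair signs with the remaining probability.

Given $(L,\xi)$, any two signs are centred and uncorrelated. They are therefore uniformly distributed on $\{-1,1\}^2$. It follows that under $P_0$ the variables $\sigma_k\xi_k$ are symmetric, identically distributed and pairwise independent, with law in $\mathcal E_n(X)$. Thus $P_0$ is an instance of (1.1) with $g=0$.

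*(e) Conclusion.* By construction, $P_0\ge\sum_{i,j}(a_{ij}/2)P_{ij}^+$. Hence (4.8) gives
$$
R>E_0|T|^p\ge\frac1{4\cdot16^p}\sum_{i,j}a_{ij}t_j^p. \tag{4.9}
$$
If $\lambda<1$, then $\sum_{i,j}a_{ij}=\delta$. The right side of (4.9) would then be at least $\delta t_J^p/(4\cdot16^p)>R$, which is impossible. So $\lambda=1$.

Since $p>2$, summation by parts yields
$$
\sum_{j=i}^Jt_j^{p-2}\Delta_{ij}=\sum_{j=i}^{J-1}\frac{t_j^{p-2}-t_{j+1}^{p-2}}{N_j}+\frac{t_J^{p-2}}{N_J}\ge(1-2^{2-p})\sum_{j=i}^J\frac{t_j^{p-2}}{N_j}.
$$
Combining this with (4.9) and (4.7), we find
$$
R\gtrsim\sum_{j=1}^J\frac{t_j^{p-2}}{N_j}\sum_{i=1}^j\frac{t_i^2}{q_i}\gtrsim\sum_{j=1}^J\frac{t_j^{p-2}V(t_j)}{N_j}\ge\sum_{j=1}^Jt_j^p\,\Pi(t_j).
$$
This proves (4.6), and with it the theorem. ∎

*Proof of Corollary 3.2.* The case $p\ge2r$ follows from Theorem 3.1(2). Let $p<2r$. On $(0,1)$ we have $N(t)\asymp\max(1,nt^{d/\beta})$ and $\tau(t)\asymp t^{-1/(r-1)}$. Hence $V(t)$ has order $t^{-(2-r)/(r-1)}$, $\log(e/t)$ or $1$, according as $r<2$, $r=2$ or $r>2$.

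Suppose that $r\ne2$. Then $\Pi(t)\asymp\min(1,n^{-1}t^{-\kappa})$ on $(0,1)$, and $\rho\asymp n^{-1/\kappa}$. The two parts of the integral in (3.2) are
$$
\int_0^1t^{p-1}\Pi(t)\,dt\asymp\begin{cases}n^{-p/\kappa},&p<\kappa,\\ n^{-1}\log n,&p=\kappa,\\ n^{-1},&p>\kappa,\end{cases}
\qquad
\int_1^\infty t^{p-1}\Pi(t)\,dt\asymp\begin{cases}n^{-1},&p<r,\\ n^{-1}\log n,&p=r,\\ n^{p/r-2},&r<p<2r.\end{cases}
$$
This gives the stated formula for $p>2$. For $p\le2$ its first term dominates, because $\kappa>2$ and $1/\kappa+1/r<1$. The formula then agrees with (3.1).

Suppose that $r=2$. Then $\rho\asymp(n^{-1}\log n)^{1/\kappa}$. The integral over $(0,1)$ has order $\rho^p$ when $p<\kappa$. When $p\ge\kappa$, both this integral and $\rho^p$ are $O(n^{-1}\log^2n)$, which is $o(n^{p/2-2})$. For $2<p<4$ the integral over $[1,\infty)$ has order $n^{p/2-2}$, while for $p\le2$ we have $n^{p/2-2}\le n^{-1}\le\rho^p$. Theorem 3.2 now gives the result. ∎
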